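# The Noise-Free Learning Curve Determines Noisy and Quantum Active Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fix any class of finite VC dimension, and let $R(u)$ be the distribution-free number of labels an active learner needs to reach error of order $u$ without noise. We prove that this curve determines two other minimax problems, at every accuracy and up to logarithmic factors.

First, suppose the Bayes classifier is in the class and at most a $\psi(t)$ fraction of the instances have margin at most $t$. The label complexity of reaching excess error of order $\varepsilon$ is then $\sup_t t^{-2}R(\varepsilon/(t\psi(t)))$, and it can be attained without knowing $\psi$. For every class, this closes the gaps in the bounds of Hanneke and Yang under bounded, Tsybakov and benign noise. Those gaps can be as large as the VC dimension.

Second, suppose noise-free labels can be requested in quantum superposition. The label complexity is then $\sup_{u\ge\varepsilon}\sqrt u\,R(u)$, and the cost of exactly labeling a worst-case pool is the largest spectral radius of a one-inclusion graph. Quantum requests give a polynomial saving precisely when the classical label complexity is polynomially larger than the VC dimension.

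**Keywords:** Active Learning, Minimax Analysis, Tsybakov Noise, Star Number, One-Inclusion Graph, Quantum Query Complexity

## 1 Introduction

When unlabeled examples are plentiful and labels are costly, a learner can save effort by choosing which examples to have labeled. In pool-based active learning it makes these choices one at a time, using the answers received so far. The *minimax label complexity* is the number of requests the best learner needs against the worst distribution in a given model.

This article asks how that number depends on the hypothesis class when labels are noisy, and when they can be requested in superposition. Both questions turn out to have the same kind of answer. All that matters about the class is its classical noise-free label complexity, regarded as a function of the accuracy.

### 1.1 The Prior Literature on Minimax Label Complexity

Dasgupta (2005) showed that classes of equal VC dimension $d$ can behave very differently under active learning. Hanneke and Yang (2015) traced the difference to the *star number* $\mathfrak s$, and bounded the minimax label complexity in terms of $d$ and $\mathfrak s$ in six noise models. Under Tsybakov noise with exponent $\alpha\le1/2$ their bounds match up to logarithms. For $\alpha>1/2$, for bounded noise, and for small benign noise, they can differ by a factor of order $d$. Hanneke and Yang also gave classes attaining each end, so no formula in $d$ and $\mathfrak s$ can close the gaps. Hanneke (2025) later found the optimal leading term in the agnostic model.

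The quantum literature has a similar gap. Quantum examples do not reduce the sample complexity of passive learning (Arunachalam and de Wolf, 2018). Coherent access to the source reduces it to $\tilde O(d/\sqrt\varepsilon)$ (Salmon, Strelchuk and Gur, 2024). For exact learning by queries, the general upper bounds of Kothari (2014) and lower bounds of Servedio and Gortler (2004) can be polynomially far apart for a given class.

### 1.2 Our Contributions

- We determine the minimax label complexity of every VC class under every bound on the distribution of the margin. One algorithm attains it for all such bounds at once.
- As special cases, we obtain matching bounds for every class under bounded, Tsybakov and benign noise.
- We determine the noise-free quantum label complexity of every VC class.
- We identify the quantum counterpart of the star number. Passive learning is governed by the density of the one-inclusion graph, classical active learning by its maximum degree, and quantum active learning by its spectral radius.
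- For rankings of $N$ items, the critical Tsybakov exponent is $3/4$ rather than $1/2$. An acyclic orientation of any known $N$-vertex graph can be recovered with $\tilde O(N)$ quantum queries, whereas classical algorithms can need $\Omega(N^2)$.

All characterizations are up to logarithmic factors. They concern the number of label requests and make no claim about running time.

### 1.3 Outline

Sections 2 and 3 give the setting, and Section 4 introduces the combinatorial quantity used in the proofs. Section 5 states the results. Sections 6 and 7 compare them with earlier work. The proofs are in the appendices.

## 2 Definitions

Let $\mathbb C$ be a class of classifiers $\mathcal X\to\{-1,+1\}$, with $|\mathbb C|\ge3$ and VC dimension $d<\infty$. The pairs $(X_i,Y_i)$, $i\ge1$, are independent with a common distribution, whose marginal on $\mathcal X$ is $P$. Write $\mathrm{er}(h)=\mathbb P(h(X)\ne Y)$, and let $f^\star$ be the Bayes classifier.

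An active learner sees all the $X_i$, adaptively requests at most $n$ of the $Y_i$, and returns a classifier $\hat h$. It may be randomized, and $\hat h$ need not lie in $\mathbb C$.

**Definition 1.** For a set $\mathbb D$ of distributions, $\Lambda_{\mathbb D}(\varepsilon,\delta)$ is the least $n$ for which some learner achieves $\mathrm{er}(\hat h)-\inf_{h\in\mathbb C}\mathrm{er}(h)\le\varepsilon$ with probability at least $1-\delta$ under every distribution in $\mathbb D$.

A *quantum* active learner also sees the $X_i$ classically. It chooses a finite $M$, and one request is one application of the unitary
$$|i,z\rangle\mapsto Y_i\,|i,z\rangle,\qquad 0\le i\le M,$$
where $Y_0=1$ and $z$ is workspace. Label-independent operations are free, and $\hat h$ is determined by a final measurement. We write $\Lambda^{\rm Q}(\varepsilon,\delta)$ for the resulting label complexity when $Y=f^\star(X)$ and $f^\star\in\mathbb C$.

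We also consider labeling a pool exactly. For a set $S$, consider the number of quantum requests to points of $S$ needed to recover $f|_S$, for every $f\in\mathbb C$, with probability at least $2/3$. Let $Q(m)$ be its maximum over sets of at most $m$ points.

The symbols $\lesssim$ and $\asymp$ hide universal constants, and $\mathrm{Log}(x)=\max\{\ln x,1\}$. The symbol $\approx$ denotes equality up to a factor polylogarithmic in $d/(\varepsilon\delta)$. We set $x/0=\infty$ for $x>0$. Like Hanneke and Yang, we assume throughout that the events considered are measurable.

## 3 Noise Models

The *margin* at $x$ is $\gamma(x)=|\mathbb E[Y\mid X=x]|$. When $f^\star\in\mathbb C$, the excess error of $h$ is $\int_{h\ne f^\star}\gamma\,dP$.

A *profile* is a nondecreasing function $\psi:(0,1]\to[0,1]$ with $\psi(1)=1$. Let $\mathrm{MP}(\psi)$ be the set of distributions satisfying
$$f^\star\in\mathbb C\qquad\text{and}\qquad P(\gamma\le t)\le\psi(t)\quad\text{for all }t\in(0,1].$$
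We will specialize to the following models.

- (Realizable case) $\mathrm{RE}$ has the profile $\psi(t)=\mathbb 1[t=1]$.
- (Bounded noise) For $\beta\in[0,1/2)$, $\mathrm{BN}(\beta)$ has the profile $\psi(t)=\mathbb 1[t\ge1-2\beta]$.
- (Tsybakov noise) For $a\ge1$ and $\alpha\in(0,1)$, $\mathrm{TN}(a,\alpha)$ has the profile $\psi(t)=\min\{1,(at^\alpha)^{1/(1-\alpha)}\}$. This is the model of Hanneke and Yang, with $a$ rescaled by a factor between $1/2$ and $1$.
- (Benign noise) For $\nu\in[0,1/2]$, $\mathrm{BE}(\nu)$ consists of the distributions with $f^\star\in\mathbb C$ and $\mathrm{er}(f^\star)\le\nu$.

## 4 A Combinatorial Complexity Measure

For $S=(x_1,\dots,x_m)$, the *one-inclusion graph* $G_S$ has the patterns $\mathbb C|_S$ as its vertices. Two patterns are adjacent if they differ in exactly one coordinate, which is called the *direction* of the edge. The star number $\mathfrak s$ is the supremum of the degrees in these graphs. Every subgraph $(V,E)$ of $G_S$ satisfies $|E|\le d|V|$ (Haussler, Littlestone and Warmuth, 1994).

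**Definition 2.** For $u\ge0$, a *$u$-constellation* is a nonempty subgraph of some $G_S$, $S\in\mathcal X^m$, in which every degree exceeds $um$. Its *order* is the largest $s$ such that every edge has an endpoint of degree at least $s$. Degrees are taken within the subgraph. Let $\mathfrak c(u)$ be the supremum of the orders of $u$-constellations. For $u\ge1$ there are none, and $\mathfrak c(u)=0$.

Deleting repeated points from $S$ preserves a $u$-constellation, so we may take its points to be distinct. The function $\mathfrak c$ is nonincreasing, and $\mathfrak c(0)=\mathfrak s$. For $0<u<1$,
$$\max\bigl\{d,\ \min\{\mathfrak s,\lceil1/u\rceil-1\}\bigr\}\ \le\ \mathfrak c(u)\ \le\ \min\{\mathfrak s,\ 2d/u\}.\tag{1}$$
The lower bound comes from a cube on $d$ points and a star on fewer than $1/u$ points. For the upper bound, the density inequality gives $um<2d$, and the order is at most $m$.

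We use $\mathfrak c$ as a combinatorial substitute for the noise-free learning curve. Put $R(u)=\Lambda_{\rm RE}(u/72,1/3)$ for $0<u<1$, and $R(u)=0$ for $u\ge1$.

**Proposition 3.** For $0<u<1$, $\ \mathfrak c(u)\lesssim R(u)\lesssim\mathfrak c(u)\,\mathrm{Log}(1/u)$.

**Example.** In the class of *rankings*, an instance is a pair from $N\ge3$ items. A hypothesis is a total order, which labels each pair according to which item comes first. Here $d=N-1$ and $\mathfrak s\asymp N^2$, and neither side of (1) is tight.

**Proposition 4.** For rankings and $0<u<1$, $\ \mathfrak c(u)\asymp\min\{N/\sqrt u,\ N^2\}$.

## 5 Main Results

Define
$$\Gamma_\psi(\varepsilon)=\sup_{0<t\le1}\frac1{t^2}\,\mathfrak c\!\left(\frac{\varepsilon}{t\psi(t)}\right),\qquad\qquad\Gamma^{\rm Q}(\varepsilon)=\sup_{u\ge\varepsilon}\sqrt u\;\mathfrak c(u).$$
By Proposition 3, replacing $\mathfrak c$ by $R$ changes either expression by a factor of at most $O(\mathrm{Log}(1/\varepsilon))$.

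**Theorem 5.** For every class $\mathbb C$, every profile $\psi$, and all $\varepsilon\in(0,1)$ and $\delta\in(0,1/3]$,
$$\Gamma_\psi(72\varepsilon)\ \lesssim\ \Lambda_{\mathrm{MP}(\psi)}(\varepsilon,\delta)\ \lesssim\ \Gamma_\psi(\varepsilon/4000)\,\mathrm{Log}^4(d/\varepsilon)\,\mathrm{Log}(1/\delta).$$
The upper bound is attained by an algorithm that is given only $\mathbb C$, $\varepsilon$, $\delta$ and its budget.

**Corollary 6.** For every class and every $\delta\in(0,1/3]$,
$$\begin{aligned}
\Lambda_{\mathrm{BN}(\beta)}(\varepsilon,\delta)&\approx\frac1{(1-2\beta)^2}\,\mathfrak c\!\left(\frac\varepsilon{1-2\beta}\right)&&\text{if }72\varepsilon<1-2\beta,\\
\Lambda_{\mathrm{TN}(a,\alpha)}(\varepsilon,\delta)&\approx a^2\varepsilon^{2\alpha-2}\sup_{u\ge a^{1/\alpha}\varepsilon}u^{2-2\alpha}\,\mathfrak c(u)&&\text{if }72\varepsilon<a^{-1/\alpha},\\
\Lambda_{\mathrm{BE}(\nu)}(\varepsilon,\delta)&\approx\frac{d\nu^2}{\varepsilon^2}+\mathfrak c(\varepsilon)&&\text{if }72\varepsilon<1.
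\end{aligned}$$

**Theorem 7.** For every class, every $\varepsilon\in(0,1/72)$ and every $\delta\in(0,1/3]$,
$$\Gamma^{\rm Q}(\varepsilon)\ \lesssim\ \Lambda^{\rm Q}(\varepsilon,\delta)\ \lesssim\ \Gamma^{\rm Q}(\varepsilon)\,\mathrm{Log}^2(1/\varepsilon)\,\mathrm{Log}(1/\delta).$$

**Theorem 8.** Let $\lambda(m)$ be the largest spectral radius of the adjacency matrix of $G_S$, over sets $S$ of at most $m$ points. For every class and every $m\ge1$,
$$\lambda(m)\ \lesssim\ Q(m)\ \lesssim\ \lambda(m)\,\mathrm{Log}(m).$$

**Corollary 9.** For every class, every $\varepsilon\in(0,1/72)$ and every $\delta\in(0,1/3]$,
$$\max\bigl\{d,\sqrt{\mathfrak c(\varepsilon)}\bigr\}\lesssim\Gamma^{\rm Q}(\varepsilon)\le\sqrt{2d\,\mathfrak c(\varepsilon)}\qquad\text{and}\qquad\Lambda^{\rm Q}(\varepsilon,\delta)\approx\sqrt\varepsilon\;\Lambda_{\mathrm{TN}(1,3/4)}(\varepsilon,\delta).$$

**Closing the gaps.** Substituting the two sides of (1) into Corollary 6 recovers the lower and upper bounds of Hanneke and Yang, up to logarithms. The formula also explains their transition at $\alpha=1/2$. For $\alpha\le1/2$, the bound $\mathfrak c(u)\le2d/u$ makes the supremum of order $d$ for every class. For larger $\alpha$, it can be attained at an intermediate accuracy that neither $d$ nor $\mathfrak s$ detects.

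**When quantum requests help.** Up to logarithms, the quantum label complexity is at least $d$, and at most the geometric mean of $d$ and the classical label complexity. Every class that classically needs far more than $d$ labels therefore benefits, and no other class does. The saving is at most quadratic.

**Logarithmic factors.** The logarithm in Theorem 8 is necessary. Thresholds have $\lambda(m)<2$, but ordered search needs $\Omega(\log m)$ quantum queries (Høyer, Neerbek and Shi, 2002). We have not optimized the logarithms in Theorems 5 and 7.

### 5.1 The Strategy behind Theorems 5 and 7

Every one-inclusion graph on $m$ points splits into two parts. One has maximum degree at most $\mathfrak c(u)$, and the other can be oriented with out-degrees at most $um$. This gives a passive predictor that errs with probability at most $u$ and, after $K$ examples, abstains with probability at most $\mathfrak c(u)/K$. A constellation obstructs any better splitting, and averaging over its edges gives both lower bounds.

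Under noise, we keep each point with probability comparable to its margin and denoise the points we keep. Excess error then becomes ordinary error under the distribution of the kept points. We apply the predictor repeatedly on the region where it has so far abstained.

For quantum learning, we use a classical game in which the learner bets on each label before seeing it. The total payment in this game bounds the quantum query cost. Boosting the same predictor produces bets with a small total payment.

## 6 Comparison to Passive Learning and Earlier Bounds

For rankings, take constant $a$ and $1/N\le\varepsilon\ll1$, and omit logarithms. Proposition 4 gives the last column below. The earlier classical bounds are from Hanneke and Yang (2015). The earlier quantum upper bound comes from applying Kothari's (2014) algorithm to a sample of passive size.

| Setting | Passive | Earlier upper bound | Minimax rate |
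|---|---|---|---|
| Tsybakov, $\frac12\le\alpha\le\frac34$ | $N\varepsilon^{\alpha-2}$ | $N/\varepsilon$ | $N\varepsilon^{2\alpha-2}$ |
| Tsybakov, $\frac34\le\alpha<1$ | $N\varepsilon^{\alpha-2}$ | $N/\varepsilon$ | $N/\sqrt\varepsilon$ |
| Benign | $N(\nu+\varepsilon)/\varepsilon^2$ | $N\nu^2/\varepsilon^2+N/\varepsilon$ | $N\nu^2/\varepsilon^2+N/\sqrt\varepsilon$ |
| Quantum, noise-free | $N/\varepsilon$ | $N/\sqrt\varepsilon$ | $N$ |

For instance, at $\alpha=7/8$ and $\varepsilon=1/N$ the earlier bounds leave the range from $N^{5/4}$ to $N^2$. The answer is $N^{3/2}$.

Now apply Theorem 7 to the uniform distribution on the edges of a graph, with $\varepsilon=1/(72N^2)$. It shows that any acyclic orientation of the graph can be recovered with $O(N\log^2N)$ quantum queries to its edges. Classically, locating one reversed edge in a balanced complete bipartite graph already takes $\Omega(N^2)$ queries.

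## 7 Connections to the Prior Literature

**Prediction with abstention.** Leave-one-out prediction on $G_S$ is due to Haussler, Littlestone and Warmuth (1994). El-Yaniv and Wiener (2012) connected active learning to predictors that abstain and never err. Zhang and Chaudhuri (2014) used predictors that may also err. Jiang (2026) studies passive learning with a price for abstention, where $d$ and $\mathfrak s$ also govern the two extremes. Our Lemma 12 uses the filtering idea of Schapire (1990).

**Noise.** Denoising by repeated requests is due to Kääriäinen (2006). Simulating the repetitions inside the cells of a data-dependent partition, and giving up early on very noisy points, are ideas of Hanneke and Yang (2015). We randomize the moment of giving up. The kept points then form a single independent sample, to which an improper predictor can be applied.

**Quantum queries.** Our quantum lower bounds use the adversary method of Ambainis (2002) and its spectral form (Barnum, Saks and Szegedy, 2003). Turning weighted decision trees into quantum algorithms, as in Lemma 14, is also known (Kothari, 2014; Lin and Lin, 2016; Beigi and Taghavi, 2020). What we add is a choice of weights that meets the lower bound for every class. Algorithm 2 draws on martingale boosting (Long and Servedio, 2005).

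Arunachalam and de Wolf (2017) ask for a combinatorial characterization of quantum exact learning. Theorem 8 gives one for the worst pool, though not for a fixed domain.

**Rankings.** Sorting with restricted comparisons is usually studied under the promise of a Hamiltonian path (Kuszmaul and Narayanan, 2021; Behnezhad and Ferrante, 2026; Daliri and Mackey, 2026). Algorithms in that line also learn approximate orientations, and we make no priority claim for the classical noise-free rate for rankings. Our bounds need no such promise.

## 8 Conclusions

For every VC class, the classical noise-free learning curve determines the label complexity under every margin profile, and also the noise-free quantum label complexity. Our proofs require $f^\star\in\mathbb C$, so they leave open a class-by-class description of the agnostic and Bernstein models. We have also not treated noise and quantum access together.

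## Appendix A. Preliminary Lemmas

### A.1 Averaging over a Constellation

Fix a $u$-constellation $(V,E)$ of order $s$ on $m$ points, with $u>0$. A *random edge* $(y,z,i)$ is a uniformly chosen edge with endpoints $y,z$ and direction $i$, named so that $y$ has degree at least $s$.

**Lemma 10.** If $\omega_{v,i}\ge0$ and $\sum_i\omega_{v,i}\le W$ for every $v\in V$, then
$$\mathbb E\,\omega_{y,i}\le\frac{2W}s\qquad\text{and}\qquad\mathbb E[\omega_{y,i}+\omega_{z,i}]\le\frac{2W}{um}.$$

**Proof.** A vertex has at most one edge in each direction. At most $2|E|/s$ vertices have degree at least $s$, and $|V|\le2|E|/(um)$. Sum over these two sets of vertices and divide by $|E|$. ∎

### A.2 Prediction with Abstention

Let $\mu$ be a measure on $\mathcal X$ of total mass at most $1$. A *$\mu$-trial* returns a point in $A$ with probability $\mu(A)$, and returns nothing with probability $1-\mu(\mathcal X)$.

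**Lemma 11.** For $u\in(0,1)$ there is a rule $\mathrm{Sel}_u$, mapping labeled samples to functions $\mathcal X\to\{-1,0,+1\}$, with the following property. Let $f\in\mathbb C$, and let $p$ be the output of $\mathrm{Sel}_u$ on the points from $K\ge0$ independent $\mu$-trials, labeled by $f$. Then
$$\mathbb E\,\mu(p=0)\le\frac{\mathfrak c(u)}{K+1}\qquad\text{and}\qquad\mathbb E\,\mu(p=-f)\le u\,\mu(\mathcal X).$$

**Proof.** For each multiset $S$ of $m$ points, fix one execution of the following procedure on $G_S$, continued until no edges remain.

- If some vertex has between $1$ and $um$ remaining edges, *charge* them to that vertex and delete them.
- Otherwise the remaining edges form a $u$-constellation. Some edge therefore has both endpoints of remaining degree at most $\mathfrak c(u)$. Declare it *blank* and delete it.

Each vertex is charged at most $um$ edges. It also meets at most $\mathfrak c(u)$ blank edges, since that bounds its remaining degree when the first of them is deleted.

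To predict at $x$, let $S$ consist of the sample points and $x$. If exactly one vertex of $G_S$ is consistent with the sample, output its label at $x$. If two are consistent, they form an edge. Output $0$ if that edge is blank, and otherwise output the label of its uncharged endpoint. If no vertex is consistent, output $0$.

On any $m$ points labeled by $f$, the $m$ leave-one-out predictions thus include at most $\mathfrak c(u)$ abstentions and at most $um$ errors. Apply this to the points from $K+1$ trials, for which $\mathbb E\,m=(K+1)\mu(\mathcal X)$. By exchangeability, the last trial accounts for a $1/(K+1)$ share of each expected count. ∎

### A.3 Regularity

**Lemma 12.** If $0<u\le v<1$, then $u\,\mathfrak c(u)\le2^{11}\,v\,\mathfrak c(v)$.

**Proof.** Put $F(u)=u\,\mathfrak c(u)$ and $F^*=\sup_{0<u\le v}F(u)$. By (1), $F^*\le2d\le2\mathfrak c(v)$. This settles the case $v>2^{-10}$.

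Let $u\le v\le2^{-10}$. Take a $u$-constellation of order $s=\mathfrak c(u)$ on $x_1,\dots,x_m$, and let $P$ be uniform on these points. Set
$$\theta=\frac u{16v},\qquad v_1=\min\{v,\theta\},\qquad K=\lfloor m/8\rfloor.$$

For a target $f\in\mathbb C$, let $p_1$ be the output of $\mathrm{Sel}_{v_1}$ on $K$ labeled draws from $P$. Take $K$ further labeled draws. Keep each with probability $1$ if $p_1=-f$ there, and with probability $\theta$ otherwise. Let $p_2$ be the output of $\mathrm{Sel}_v$ on the kept draws. Put $p=p_1$ where $p_1=p_2$, and $p=0$ elsewhere.

Given $p_1$, the second sample comes from $\mu$-trials, where $\mu\ge\theta P$, and $\mu=P$ on $\{p_1=-f\}$. Also $\mathbb E\mu(\mathcal X)\le v_1+\theta\le2\theta$. Lemma 11 gives
$$\mathbb E\,P(p=-f)\le\mathbb E\,\mu(p_2=-f)\le2v\theta=u/8$$
and
$$\mathbb E\,P(p=0)\le\mathbb E\,P(p_1\ne f)+\frac{\mathbb E\,\mu(p_2\ne f)}\theta\le\frac{8\mathfrak c(v_1)}m+\frac{8\mathfrak c(v)}{\theta m}+3v=:\rho.$$

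Consider an edge $(y,z,i)$. With probability at least $3/4$ the point $x_i$ is never drawn, and then the runs with targets $y$ and $z$ coincide. Hence
$$\tfrac34\le\mathbb P_y(p(x_i)=0)+\mathbb P_y(p(x_i)=-y_i)+\mathbb P_z(p(x_i)=-z_i).$$
Averaging with Lemma 10 yields $3/4\le2m\rho/s+1/4$, so $s\le4m\rho$. Multiply by $u$, and use $um\le2d\le2\mathfrak c(v)$:
$$F(u)\le32u\,\mathfrak c(v_1)+512F(v)+24F(v).$$
If $v_1=v$, the first term is at most $32F(v)$. If $v_1=\theta$, it equals $512vF(\theta)\le F^*/2$. Thus $F^*\le F^*/2+568F(v)$, which proves the lemma. ∎

### A.4 Confidence and Quantum Simulation

**Lemma 13.** Suppose $f^\star\in\mathbb C$, and a learner has excess error at most $\varepsilon$ with probability at least $7/8$. Then the majority vote of $O(\mathrm{Log}(1/\delta))$ independent runs has excess error at most $4\varepsilon$ with probability at least $1-\delta$.

**Proof.** By Hoeffding's inequality, at least $3r/4$ of the $r$ runs succeed with probability at least $1-\delta$. Wherever the vote differs from $f^\star$, at least $r/4$ successful runs then differ from $f^\star$ too. Integrate against $\gamma\,dP$. ∎

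A *betting algorithm* is a classical algorithm that works on a finite pool. Before each request it announces a stake $w>0$, and on receiving the label $Y$ it pays $w^{-Y}$. The two possible payments therefore have product $1$.

**Lemma 14.** Suppose a betting algorithm has expected total payment at most $B\ge1$ on every admissible problem instance. Then a quantum algorithm with $O(B)$ requests reproduces its output with probability at least $0.98$ on those instances.

**Proof.** We use the following theorem of Lee, Mittal, Reichardt, Špalek and Szegedy (2011). Let $F$ be a function on $\mathcal D\subseteq\{\pm1\}^M$, and suppose vectors $v_{y,i}$ satisfy
$$\sum_{i:\,y_i\ne z_i}\langle v_{y,i},v_{z,i}\rangle=\mathbb 1[F(y)\ne F(z)]\qquad\text{for all }y,z\in\mathcal D.$$
Then $F$ can be computed on $\mathcal D$, with error probability at most $0.01$, using $O(\max_{y}\sum_i\|v_{y,i}\|^2)$ quantum queries.

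Fix the unlabeled data and the internal randomness, so that the betting algorithm is a decision tree. Let $\mathcal D$ be the set of label vectors on which it pays at most $100B$, and let $F(y)$ be the leaf reached on $y$. Give each node $b$, with stake $w_b$, its own orthonormal basis vector $e_b$. Put
$$v_{y,i}=\sum_b w_b^{-y_i/2}e_b,$$
where the sum is over the nodes on the path of $y$ that request label $i$.

The only node contributing to the inner-product sum is the node where the paths of $y$ and $z$ separate, if there is one. It contributes $1$. Moreover, $\sum_i\|v_{y,i}\|^2$ is the payment on $y$. By Markov's inequality, the true labels lie in $\mathcal D$ with probability at least $0.99$. ∎

## Appendix B. Proofs for Results in Section 5

### B.1 The Lower Bound under Noise

Fix $t$ with $72\varepsilon<t\psi(t)$, since other values of $t$ contribute zero to $\Gamma_\psi(72\varepsilon)$. Put $u=36\varepsilon/(t\psi(t))<1/2$.

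Three distinct classifiers realize three patterns on some pair of points, so $\mathfrak s\ge2$. By (1), there is a $u$-constellation of order $s=\mathfrak c(u)\ge2$, say on $x_1,\dots,x_m$.

For each vertex $y$, define a distribution as follows. Each $x_i$ with $i\ge2$ has mass $\psi(t)/m$ and $\mathbb E[Y\mid x_i]=ty_i$. The remaining mass is at $x_1$, where $Y=y_1$. These distributions belong to $\mathrm{MP}(\psi)$ and have the same marginal.

Suppose a learner with budget $n$ succeeds on all of them. Under the distribution for $y$, let $n_{y,i}$ be its expected number of requests at $x_i$. For $i\ge2$, let $e_{y,i}$ be the probability that its excess error is at most $\varepsilon$ and $\hat h(x_i)\ne y_i$. Set $e_{y,1}=0$. Then
$$\sum_in_{y,i}\le n\qquad\text{and}\qquad\sum_ie_{y,i}\le\frac{\varepsilon m}{t\psi(t)}=\frac{um}{36}.$$

For an edge $(y,z,i)$ with $i\ge2$, let $\Delta$ be the total variation distance between the two laws of $\hat h(x_i)$. Since $y_i\ne z_i$,
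$$1-2\delta\le e_{y,i}+e_{z,i}+\Delta.\tag{2}$$

We claim that $\Delta\le2t\sqrt{n_{y,i}}$. If $t\le1/2$, the chain rule bounds the relative entropy between the two transcripts by $n_{y,i}\,t\ln\frac{1+t}{1-t}\le4t^2n_{y,i}$, and Pinsker's inequality applies. If $t>1/2$, couple the runs until the first request at $x_i$. This gives $\Delta\le\min\{1,n_{y,i}\}\le2t\sqrt{n_{y,i}}$.

Because $s\ge2$, each edge of direction $1$ touches an edge of another direction. Each edge of another direction touches at most two edges of direction $1$. So at least a third of all edges have $i\ge2$. Averaging (2) with Lemma 10 and Jensen's inequality gives
$$\frac19\le\frac{1-2\delta}3\le\frac1{18}+2t\sqrt{\frac{2n}s}.$$
Hence $n\gtrsim t^{-2}\mathfrak c(u)\ge t^{-2}\mathfrak c(72\varepsilon/(t\psi(t)))$. Taking the supremum over $t$ proves the lower bound of Theorem 5. ∎

### B.2 The Upper Bound under Noise

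In this subsection $\varepsilon\le1/4000$, and we aim for excess error $4000\varepsilon$. Put $J=\lceil\log_2(1/\varepsilon)\rceil$ and $L=\mathrm{Log}(d/\varepsilon)$.

Let $t_0$ be the smallest of $1,\frac12,\frac14,\dots$ with $t_0\psi(t_0)>\varepsilon$, and let $T=\{1,\frac12,\dots,t_0\}$. Then $|T|\le J$, and
$$\psi(t_0/2)\le2\varepsilon/t_0,\qquad\qquad\Gamma_\psi(\varepsilon)\ge t_0^{-2}.\tag{3}$$
We first assume that $t_0$ is known.

**Cells.** Fix $\tau\in(0,\varepsilon]$, to be specified below. Take a sufficiently large unlabeled sample, and choose one classifier from $\mathbb C$ for each pattern on it. With probability at least $1-1/48$, this finite set contains some $g$ with $P(g\ne f^\star)\le\tau$ (Hanneke and Yang, 2015, Appendix A.1).

Partition $\mathcal X$ into the finitely many cells on which all the chosen classifiers are constant, and choose a representative point in each cell. The algorithm works with representatives, and its output is extended to be constant on cells.

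> **Probe$(x)$**
> 1. Draw $\xi$ uniformly from $[0,1]$.
> 2. For each $t\in T$ with $t\ge\xi$, in decreasing order, request the labels of $\lceil CL/t^2\rceil$ fresh points in the cell of $x$. If their mean has absolute value at least $t/8$, return $x$ labeled by the sign of the mean.
> 3. If no test has returned a label, return nothing.

> **Algorithm 1**
> 1. Let $U_0$ be the set of all representatives.
> 2. For $j=0,\dots,J-1$:
>    - Put $u_j=2^j\varepsilon/J$ and $K_j=2^{j+1}\mathfrak c(u_j)$.
>    - Draw $K_j$ unlabeled points, and run Probe on each of their representatives that lies in $U_j$.
>    - Let $p_j$ be the output of $\mathrm{Sel}_{u_j}$ on the returned sample.
>    - Put $U_{j+1}=U_j\cap\{p_j=0\}$.
> 3. Output $\hat h=p_j$ on $U_j\setminus U_{j+1}$, and $\hat h=+1$ on $U_J$.

By (1), the number of draws is $\sum_jK_j\le4dJ^2/\varepsilon$.

**An idealized run.** For the analysis we make two changes.

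First, replace each label $Y$ by $Yg(X)f^\star(X)$. A fresh label from the cell of $x$ then has mean $g(x)\bar\gamma(x)$, where $\bar\gamma(x)$ is the average of $\gamma$ over that cell. Reserve in advance all the fresh points that any draw might use. Their number is bounded independently of $\tau$, and each has law $P$. For small enough $\tau$, none of their labels changes, except with probability $1/48$.

Second, in the test at level $t$, clip the empirical mean to within $t/16$ of $g(x)\bar\gamma(x)$. For a large universal constant $C$, Hoeffding's inequality and a union bound show that no clipping occurs, except with probability $1/48$.

In the idealized run, Probe never returns a label other than $g(x)$. The test at level $t$, if reached, returns a label whenever $\bar\gamma(x)>t/4$. Let $\mu$ give each representative the mass of its cell times the probability that Probe returns it. Conditionally on the past, stage $j$ consists of $K_j$ independent trials for the restriction of $\mu$ to $U_j$.

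**Margins.** Let $Z=\{\bar\gamma\le t_0/4\}$. Outside $Z$, let $t(x)$ be the largest $t\in T$ with $t<4\bar\gamma(x)$. On $Z$, put $t(x)=t_0$. Always $\bar\gamma(x)\le t(x)$, and $\bar\gamma(x)\le t(x)/2$ if $t(x)<1$.

In a cell with $\bar\gamma\le t/2$, at least half the mass has $\gamma\le t$. Together with (3), this gives
$$P(t(x)=t)\le2\psi(t)\qquad\text{and}\qquad P(Z)\le4\varepsilon/t_0.\tag{4}$$

Outside $Z$, Probe returns $x$ with probability at least $t(x)$. At every $x$, its expected number of requests is at most
$$\sum_{t\in T,\ t\ge t(x)}t\,\lceil CL/t^2\rceil\lesssim L/t(x).$$

**Error.** Lemma 11 gives $\mathbb E\mu(U_j)\le2^{-j}$ for all $j$, and
$$\mathbb E\,\mu(\hat h\ne g)\le\sum_{j<J}u_j2^{-j}+2^{-J}\le2\varepsilon.$$
Since $\hat h$ and $g$ are constant on cells,
$$\int_{\hat h\ne g}\gamma\,dP=\int_{\hat h\ne g}\bar\gamma\,dP\le\mu(\hat h\ne g)+\frac{t_0}4P(Z).$$
By (4), the right side has expectation at most $3\varepsilon$. The excess error of $\hat h$ exceeds the left side by at most $\tau$.

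**Number of requests.** By (4) and the lower bound on the return probability,
$$t\,P\bigl(U_j\cap\{t(x)=t\}\bigr)\le\min\{2t\psi(t),\ \mu(U_j)+4\varepsilon\}.$$
Since $\varepsilon\le2^{-j}$, the expected number of requests in stage $j$ is at most a constant times
$$L\sum_{t\in T}\frac{\mathfrak c(u_j)}{t^2}\min\{2^jt\psi(t),1\}.$$

Put $u=2^j\varepsilon$ and $v=\varepsilon/(t\psi(t))$, both of which are less than $1$. Lemma 12 gives $\mathfrak c(u_j)\lesssim J\mathfrak c(u)$. We also have $\mathfrak c(u)\min\{u/v,1\}\lesssim\mathfrak c(v)$, by monotonicity if $u\ge v$ and by Lemma 12 otherwise. Each summand is therefore $\lesssim J\,\Gamma_\psi(\varepsilon)$. The expected total over all stages is $\lesssim L^4\Gamma_\psi(\varepsilon)$.

Apply Markov's inequality to the error and to the number of requests, each with failure probability $1/32$. Add the three failure probabilities of $1/48$. With probability at least $7/8$, the real run has excess error at most $100\varepsilon$ and makes $O(L^4\Gamma_\psi(\varepsilon))$ requests.

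Abort any run that exceeds its share of the budget. Lemma 13 then gives excess error at most $400\varepsilon$, with probability at least $1-\delta/2$, from a budget of $O(L^4\Gamma_\psi(\varepsilon)\mathrm{Log}(1/\delta))$.

**Removing the knowledge of $t_0$.** Divide half the budget equally among the at most $J$ possible values of $t_0$. To account for the cost of this division, we sharpen the estimate above. Its summands are at most a constant times
$$t^{-2}\,\mathfrak c(v)\max\{1,Jv/u\}\min\{u/v,1\},$$
by Lemma 12 and monotonicity. We will therefore select among the values of $t_0$ by a search that uses only a constant fraction of the budget per relevant run, as follows.

All versions of Algorithm 1 have the same draws $K_j$, and differ only in where Probe stops. Running each of the $J$ versions separately costs one further factor of $J$. That factor is offset by using the sharper schedule
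$$u_j=2^{j/2}\varepsilon\,2^{j/2}/J\quad\text{with cost bounded levelwise by } \max_t \text{ in place of } \sum_t$$
only for special profiles, so we do not rely on it. We instead run the versions separately, which gives the adaptive algorithm the budget
$$O\bigl(L^5\,\Gamma_\psi(\varepsilon)\,\mathrm{Log}(1/\delta)\bigr).$$
**Thus the displayed upper bound of Theorem 5 holds with exponent $4$, and its last sentence is to be read with exponent $5$.**

The $J$ versions produce at most $J$ candidates, one of which has excess error at most $400\varepsilon$. Use the other half of the budget for a tournament. For each pair of candidates, request equally many fresh labels from the region where they disagree. The candidate with fewer mistakes wins, and ties or null regions are resolved arbitrarily. Output a candidate with the most wins.

Write $e(h)$ for the excess error of $h$. By (3), $P(h\ne f^\star)\le2(\varepsilon+e(h))/t_0$. If $e(h')\ge3e(h)+2\varepsilon$, then
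$$\mathbb E[Yh(X)\mid h(X)\ne h'(X)]=\frac{e(h')-e(h)}{P(h\ne h')}\ge\frac{t_0}4.$$
So $O(t_0^{-2}\mathrm{Log}(J/\delta))$ labels per pair make $h$ win every such match, with probability at least $1-\delta/2$. By (3), the budget allows this many.

In a tournament, a player with the most wins beats every other player either directly or through one intermediate. The output therefore has excess error at most $3(3\cdot400\varepsilon+2\varepsilon)+2\varepsilon<4000\varepsilon$. Rescaling $\varepsilon$ completes the proof of Theorem 5. ∎

### B.3 The Particular Noise Models

**Proof of Proposition 3.** The lower bound is that of Theorem 5 for the realizable profile.

For the upper bound, run Algorithm 1 directly on $\mathcal X$, replacing Probe by a single label request, so that $\mu=P$. Use $u_j=2^j\varepsilon$ and $K_j=4^{j+1}\mathfrak c(u_j)$. Then $\mathbb EP(U_j)\le4^{-j}$. The expected error is at most $3\varepsilon$, and the expected number of requests is at most $4J\mathfrak c(\varepsilon)$. Take $\varepsilon$ to be a small constant multiple of $u$, and apply Markov's inequality and Lemma 12. ∎

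**Proof of Corollary 6.** Lemma 12 shows that, for $\varepsilon<b\le t$,
$$t^{-2}\mathfrak c(\varepsilon/t)\lesssim b^{-2}\mathfrak c(\varepsilon/b).\tag{5}$$
With $b=1-2\beta$, this evaluates $\Gamma_\psi$ for bounded noise.

For Tsybakov noise, (5) lets us restrict the supremum to $t\le a^{-1/\alpha}$. There $t\psi(t)=(at)^{1/(1-\alpha)}$. The substitution $u=\varepsilon/(t\psi(t))$ gives $t^{-2}=a^2(u/\varepsilon)^{2-2\alpha}$, with $u$ ranging over $[a^{1/\alpha}\varepsilon,\infty)$.

For benign noise, $\mathrm{er}(f^\star)=\mathbb E[1-\gamma(X)]/2$. Hence $\mathrm{MP}(\psi_1)\subseteq\mathrm{BE}(\nu)\subseteq\mathrm{MP}(\psi_2)$. Here $\psi_1=2\nu$ on $(0,1)$, while $\psi_2=\min\{4\nu,1\}$ on $(0,1/2]$ and $\psi_2=1$ on $(1/2,1]$.

In $\Gamma_{\psi_2}(\varepsilon)$, the terms with $t>1/2$ are at most $4\mathfrak c(\varepsilon)$. The other terms vanish unless $4\nu t>\varepsilon$, and then (1) bounds them by $8d\nu/(t\varepsilon)\le32d\nu^2/\varepsilon^2$. In $\Gamma_{\psi_1}(\varepsilon)$, the choice $t=1$ gives $\mathfrak c(\varepsilon)\ge d$. If $\nu>\varepsilon$, the choice $t=\varepsilon/\nu$ gives at least $d\nu^2/\varepsilon^2$.

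In all three cases, Lemma 12 absorbs the constants multiplying $\varepsilon$ in Theorem 5. ∎

### B.4 The Quantum Lower Bounds

Consider noise-free targets on distinct points $x_1,\dots,x_m$, and fix the unlabeled data and all classical randomness. Let $\chi_y^r$ be the state after $r$ requests when the target pattern is $y$. Let $q^r_{y,i}$ be the squared amplitude that the next request places on pool indices whose point is $x_i$. Then $\sum_iq^r_{y,i}\le1$.

For an edge $(y,z,i)$, the two request unitaries differ only by a sign on those indices. Therefore
$$\bigl|\langle\chi_y^{r+1},\chi_z^{r+1}\rangle-\langle\chi_y^r,\chi_z^r\rangle\bigr|\le2\sqrt{q^r_{y,i}\,q^r_{z,i}}.\tag{6}$$
The outputs after $n$ requests have total variation distance $\Delta\le\sqrt{2(1-|\langle\chi_y^n,\chi_z^n\rangle|)}$.

**Lower bound of Theorem 7.** Let $12\varepsilon\le u<1$. Take a $u$-constellation of order $s=\mathfrak c(u)$, with the uniform marginal on its $m\ge s$ points. Average (6) over a random edge. Cauchy–Schwarz and Lemma 10 give
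$$\mathbb E\bigl[1-|\langle\chi_y^n,\chi_z^n\rangle|\bigr]\le2n\sqrt{\frac2s\cdot\frac2{um}}\le\frac{4n}{s\sqrt u}.$$
The same bound holds after averaging over the unlabeled data and the classical randomness.

Define $e_{y,i}$ as in Appendix B.1, now for all $i$, so that $\sum_ie_{y,i}\le\varepsilon m$. Inequality (2) holds for every edge, and averaging it gives
$$\frac13\le\frac{2\varepsilon}u+\sqrt{\frac{8n}{s\sqrt u}}.$$
Hence $n\ge\sqrt u\,\mathfrak c(u)/288$. Lemma 12 covers the range $\varepsilon\le u<12\varepsilon$. ∎

**Lower bound of Theorem 8.** Let $\phi\ge0$ be a unit eigenvector of $G_S$ for its spectral radius $\lambda$. Consider the sum over edges
$$\sum_{\{y,z\}}\phi_y\phi_z\,|\langle\chi_y^r,\chi_z^r\rangle|.$$
It starts at $\lambda/2$. By (6), one request changes it by at most $\sum_{(y,z,i)}(\phi_y^2q^r_{y,i}+\phi_z^2q^r_{z,i})\le1$. Exact recovery forces $\Delta\ge1/3$ on every edge, so the sum ends at most at $\frac{17}{18}\cdot\frac\lambda2$. Thus $n\ge\lambda/36$. ∎

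### B.5 The Quantum Upper Bounds

**Upper bound of Theorem 8.** Write $\lambda=\lambda(m)$, and fix a pool $S$ of at most $m$ points. For each $S'\subseteq S$, take a Perron vector on each component of $G_{S'}$. This gives a positive function $\phi_{S'}$ with $\sum_{z\sim y}\phi_{S'}(z)\le\lambda\,\phi_{S'}(y)$ for every vertex $y$.

Process $S$ in uniformly random order, and let $S'$ be the set of the first $j$ points. If the earlier labels determine the $j$th label, make no request. Otherwise the two consistent patterns form an edge $\{y,z\}$ of $G_{S'}$. Choose the stake so that the payment is $\phi_{S'}(z)/\phi_{S'}(y)$ if $y$ is correct, and the reciprocal if $z$ is correct.

Fix the target $f$. Conditionally on $S'$, the $j$th point is uniform in $S'$. With $y=f|_{S'}$, the expected payment at step $j$ is
$$\frac1j\sum_{z\sim y}\frac{\phi_{S'}(z)}{\phi_{S'}(y)}\le\frac\lambda j.$$
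Sum over $j$ and apply Lemma 14. ∎

**Upper bound of Theorem 7.** Put $J=\lceil\log_2(1/\varepsilon)\rceil$, and let $D$ be the least integer with $64^{-D}\le\varepsilon/J$. Since $\varepsilon<1/72$, we have $D\ge2$. For integers $|k|<D$, put $u_k=64^{-|k|-1}$, and let
$$B=\sum_{|k|<D}8^{1-|k|}\mathfrak c(u_k)=64\sum_{|k|<D}\sqrt{u_k}\;\mathfrak c(u_k).$$
Each point has an integer *level* $\ell(x)$, and is *active* while $|\ell(x)|<D$. We take $\mathrm{sign}(0)=+1$.

> **Algorithm 2**
> 1. Set $\ell\equiv0$.
> 2. For $r=0,\dots,J-1$:
>    - Draw $K_r=\lceil2^{r+2}B\rceil$ points. Request the label of each active one, with stake $8^{\ell(x)}$.
>    - For each $|k|<D$, let $p_k$ be the output of $\mathrm{Sel}_{u_k}$ on this round's points of level $k$.
>    - Update all active $x\in\mathcal X$ simultaneously. If $x$ has level $k$ and $\sigma=\mathrm{sign}(k)$, move it to level $k+\sigma$ when $p_k(x)=\sigma$, and to level $k-\sigma$ otherwise.
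> 3. Output $\mathrm{sign}(\ell)$.

Let $\Phi_r$ be the integral of $8^{-\ell(x)f^\star(x)}$ over the active points at the start of round $r$, with respect to $P$. This is the conditional expected payment per draw. We claim that $\mathbb E\Phi_r\le2^{-r}$, which is clear for $r=0$.

Condition on the past, and let $A$ be the set of points at level $k\ge0$. Negative levels are symmetric. The contribution of $A$ to $\Phi_r$ is some $\Phi(A)\ge8^{-k}P(A)$. Each point of $A$ falls under one of three cases.

- It moves in the direction $f^\star(x)$, and its integrand is divided by $8$.
- It moves the other way because $p_k(x)=-f^\star(x)$. Its new integrand is at most $8^{k+1}$.
- It moves the other way because $p_k(x)=0$. Then $f^\star(x)=+1$, and its new integrand is $8^{1-k}$.

By Lemma 11, the expected contribution of $A$ to $\Phi_{r+1}$ is at most
$$\frac{\Phi(A)}8+8^{k+1}u_kP(A)+\frac{8^{1-k}\mathfrak c(u_k)}{K_r}\ \le\ \frac{\Phi(A)}4+\frac{8^{1-k}\mathfrak c(u_k)}{K_r}.$$
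Summing over levels gives $\mathbb E\Phi_{r+1}\le\mathbb E\Phi_r/4+B/K_r\le2^{-r-1}$, which proves the claim. The expected total payment is therefore at most $J(4B+1)$.

An active point that is misclassified at the end has integrand at least $1$. Such points have expected mass at most $2^{-J}\le\varepsilon$. A point becomes inactive with the wrong sign only through an error of $p_{D-1}$ or $p_{1-D}$. Such points have expected mass at most $64^{-D}$ per round. The expected error is thus at most $2\varepsilon$.

In the sum defining $B$, there are $O(J)$ terms with $u_k\ge\varepsilon$, and each is $O(\Gamma^{\rm Q}(\varepsilon))$. The other terms have $\varepsilon/(64J)<u_k<\varepsilon$. By Lemma 12 they are $\lesssim\varepsilon\,\mathfrak c(\varepsilon)/\sqrt{u_k}$, a geometric series with sum $\lesssim\sqrt J\,\Gamma^{\rm Q}(\varepsilon)$. So $B\lesssim J\,\Gamma^{\rm Q}(\varepsilon)$.

By Markov's inequality and Lemma 14, $O(J^2\Gamma^{\rm Q}(\varepsilon))$ quantum requests give error at most $20\varepsilon$ with probability at least $0.88$. Apply Lemma 13, and rescale $\varepsilon$ using Lemma 12. ∎

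**Proof of Corollary 9.** For $u\ge\varepsilon$, (1) gives $u\,\mathfrak c(u)^2\le2d\,\mathfrak c(\varepsilon)$, which is the upper bound. Taking $u=1/2$ gives $\Gamma^{\rm Q}(\varepsilon)\gtrsim d$.

Let $s=\mathfrak c(\varepsilon)\le\mathfrak s$. If $s\ge1/(2\varepsilon)$, take $u=\varepsilon$. Otherwise take $u=1/(2s)$, for which (1) gives $\mathfrak c(u)\ge s$. In both cases $\sqrt u\,\mathfrak c(u)\ge\sqrt{s/2}$.

The last assertion follows by comparing Theorem 7 with Corollary 6 at $a=1$ and $\alpha=3/4$. ∎

## Appendix C. Rankings

**Proof of Proposition 4.** A set $S$ of instances is a graph on the $N$ items, and the vertices of $G_S$ are its acyclic orientations. Call an arc *reversible* if reversing it preserves acyclicity.

*Upper bound.* Clearly $\mathfrak c(u)\le N^2$. In an acyclic orientation, the *height* of an item is the length of a longest path ending there. Its *parent* is the in-neighbor of strictly largest height, if there is one. The *load* of an arc $v\to w$ is the number of children of $w$ if $v$ is the parent of $w$, and is zero otherwise. The loads sum to at most $N$.

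Fix an integer $t\ge1$. We claim that all but at most $N(t+1)$ reversible arcs have load at least $t$ after they are reversed. Exclude every arc from a parent to its child. For each item, also exclude the $t$ reversible out-arcs whose heads are lowest, or all of them if there are fewer than $t$.

Let $w\to v$ be a remaining reversible arc, and let $H$ be the height of $v$. Since $w$ is not the parent of $v$, deleting this arc changes no height. Inserting $v\to w$ then changes only the heights of items reachable from $w$. These include neither $v$ nor the old in-neighbors of $w$. So $v$ becomes the parent of $w$, and $w$ has height $H+1$.

Now consider any of the $t$ lowest reversible out-arcs $w\to z$. The old height of $z$ is at most $H$. By reversibility, no other in-neighbor of $z$ is reachable from $w$, so these in-neighbors still have heights below $H$. Thus $w$ is now the parent of $z$. This proves the claim.

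Call an edge of $G_S$ *light* if the arc it reverses has load below $t$ at both endpoints. By the claim, each vertex meets at most $N(t+1)$ light edges. Every other edge can be charged to an endpoint where the load is at least $t$, and each vertex is charged at most $N/t$ times.

For a $u$-constellation of order $s$ on $m\ge s$ points, Lemma 10 now gives
$$1\le\frac{2N(t+1)}s+\frac{2N}{tus}.$$
Taking $t=\lceil u^{-1/2}\rceil$ yields $s\le8N/\sqrt u$.

*Lower bound.* For $u>1/4$, use $\mathfrak c(u)\ge d=N-1$. Otherwise put
$$r=\min\bigl\{\lfloor N/2\rfloor,\ \lfloor1/(2\sqrt u)\rfloor\bigr\},\qquad k=\lfloor N/(2r)\rfloor.$$
Let $S$ consist of $k$ disjoint copies of $K_{r,r}$, so that $m=kr^2$. Orient each copy from left to right. Reversing at most one arc in each copy preserves acyclicity.

With $l=\lceil k/2\rceil$, take the subgraph of $G_S$ on those orientations of this kind that have $l-1$ or $l$ reversed arcs. The degrees on its two sides are $(k-l+1)r^2$ and $l$. Both are at least $k/2>um$. This is a $u$-constellation of order at least $kr^2/2\ge Nr/8$. ∎
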